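\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\he}{\hat\epsilon}
\newcommand{\hb}{\hat b}
\newcommand{\hu}{\hat u}

\begin{document}

\title{Exact rate of growth of the best constant-proportion strategy and the
optimal Bayesian prior in the one-sided unbounded forecasting game with several assets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the capital $W_n^*$ of the best constant-proportion strategy,
chosen in hindsight, can grow in a fair market with cash and $d\ge2$ risky assets.
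For one risky asset this question leads to the Erd\H{o}s--Feller--Kolmogorov--Petrowsky
integral test. For $d\ge 2$ we show that there is a single critical rate
$\rho(n)=n^{(d-1)/2}\sqrt{\ln n}$, and that the game-theoretic upper expectation of
$\limsup_n W_n^*/\rho(n)$ equals $1/(2^{d/2}\Gamma(d/2)\sqrt{d-1})$.
We construct a martingale market in which $W_n^*/\rho(n)$ converges to this constant
and identify the unique optimal prior density. The Dirichlet prior of the universal
portfolio forces only the rate $n^{d/2}$.
\end{abstract}

\section{Introduction}

A gambler who always stakes the proportion $\epsilon$ of his capital on returns
$x_i\ge-1$ multiplies it by $\prod_{i\le n}(1+\epsilon x_i)$.
Sato, Miyabe and Takemura \cite{SMT} mix these products with a prior density slightly
smaller than $1/\epsilon$ and obtain the upper half of the
Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm (EFKP-LIL).
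The quantity which such a mixture controls is
\begin{equation}\label{eq:one}
\max_{0\le\epsilon\le1}\prod_{i=1}^n(1+\epsilon x_i).
\end{equation}
In fair-coin tossing its logarithm is almost surely
$\max(x_1+\dots+x_n,0)^2/(2n)+o(1)$. Thus EFKP-LIL tells us how rich hindsight can
become in that game. For instance, $\ln n\,(\ln\ln n)^\gamma$ eventually dominates
\eqref{eq:one} if and only if $\gamma>3/2$.

We ask the same question for a market with cash and $d\ge2$ risky assets.
Now $x_i\in[-1,\infty)^d$, and \eqref{eq:one} becomes
\[
W_n^*=\max\Big\{\prod_{i=1}^n(1+b\cdot x_i)\ :\ b_j\ge0,\ b_1+\dots+b_d\le1\Big\}.
\]
The answer is no longer an integral test. Put
\begin{equation}\label{eq:constants}
\rho(n)=n^{(d-1)/2}\sqrt{\ln n},\qquad
R=\limsup_n\frac{W_n^*}{\rho(n)},\qquad
C_d=\frac{1}{2^{d/2}\,\Gamma(d/2)\sqrt{d-1}}.
\end{equation}
In measure-theoretic terms, our main result says that $E[R]\le C_d$ whenever the returns
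have nonpositive conditional means, and that there is a martingale market in which
$W_n^*\sim C_d\,\rho(n)$ almost surely. For two risky assets this extremal growth is
$\frac12\sqrt{n\ln n}$.

The result also accounts for a discrepancy pointed out at the end of \cite{SMT}.
The law of the iterated logarithm calls for a prior close to $1/\epsilon$, while the theory
of universal portfolios recommends the Dirichlet$(1/2,\dots,1/2)$ prior.
Write $b=\epsilon u$, where $\epsilon=\sum_j b_j$ is the proportion at risk and $u$ is
the composition of the risky part. The unique prior density in $b$ attaining $C_d$
turns out to be proportional to
\[
\frac1\epsilon\times\frac{1}{\sqrt{u_1\cdots u_d}},
\]
the product of the two recommendations. It is integrable exactly when $d\ge2$.

The best general bound on $W_n^*$ that we know of comes from Cover's universal portfolio
\cite{Cover}. Cover and Ordentlich \cite{CO} proved $W_n^*\le2(n+1)^{d/2}\cK_n$ for the
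capital $\cK_n$ of the Dirichlet mixture, which gives $W_n^*=O(n^{d/2})$ in a fair market.
The factor $n^{d/2}$ is minimax over all paths, and it is the order of the price of the
option paying $W_n^*$ at a fixed time \cite{OC}. The same guarantee is the benchmark in
recent work on testing a multivariate one-sided mean \cite{AMZ}.
For bets on a single bounded variable, Orabona and Jun \cite{OJ} and Agrawal and Ramdas
\cite{AR} reduced the regret $\ln(W_n^*/\cK_n)$ to the order $\ln\ln n$ on paths with
bounded capital. For $d\ge2$ we give a prior whose regret on every path is at most
\begin{equation}\label{eq:regret}
\frac{d-1}{2}\ln n+\frac12\ln\big(1+\min(\ln W_n^*,\,n)\big)+O(1).
\end{equation}
This keeps the minimax order, and it improves on it whenever $W_n^*$ is subexponential.

That iterated logarithms can fail for vector martingales is known from stochastic
regression, where a self-normalized quadratic form plays the role of $2\ln W_n^*$.
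Lai and Wei \cite{LW} showed that this form is at most of logarithmic order and that this
order can occur. See \cite{WWR} for time-uniform bounds involving the condition number, and
\cite{Lattimore}, \cite{CQRZ} for lower bounds. Those results concern the order of
magnitude of the quadratic form. Here the extremal $\ln W_n^*$ is determined up to an
additive $o(1)$, with no upper bound and no higher moment condition on the returns.

Throughout, monotonicity is meant in the weak sense and ``a.a.'' means ``for all
sufficiently large $n$''. In Sections \ref{sec:prelim} and \ref{sec:rate}, $c$ and $C$ are
positive constants depending only on $d$ and the prior, which may change from line to line.

Section \ref{sec:game} sets up the game and its Bayesian strategies, and
Section \ref{sec:prelim} contains two lemmas on the capital near the best proportion.
Section \ref{sec:rate} gives a pathwise inequality and the exact rate forced by each
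power prior. Section \ref{sec:main} proves the main theorem.
Section \ref{sec:other} draws consequences for the strong law of large numbers (SLLN) and
for bounded returns, and Section \ref{sec:disc} contains concluding remarks.

\section{The game with several assets and the Bayesian strategy}
\label{sec:game}

Fix $d\ge2$ and write $k=(d-1)/2$. The following protocol is the vector version of the
game of \cite{SMT}.

\begin{quote}
{\sc The One-sided Unbounded Forecasting Game with $d$ Assets}\\
\textbf{Players}: Skeptic and Reality\\
\textbf{Protocol}:\\
\hspace*{5mm}A number $\cK_0>0$ is given.\\
\hspace*{5mm}FOR $n=1,2,\ldots$:\\
\hspace*{10mm}Skeptic chooses $M_n\in\mathbb{R}^d$.\\
\hspace*{10mm}Reality chooses $x_n\in[-1,\infty)^d$.\\
\hspace*{10mm}$\cK_n=\cK_{n-1}+M_n\cdot x_n$.
\end{quote}

We admit only strategies of Skeptic whose capital is nonnegative on all paths.
A strategy \emph{weakly forces} an event if its capital is unbounded on every path outside
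the event, and \emph{forces} it if the capital tends to infinity on those paths.
Two standard facts will be used.
\begin{enumerate}
\item[(A)] If Skeptic can weakly force each of countably many events, he can force their
intersection. He can force any given nonnegative capital process to converge to a finite
limit. These are Lemmas 3.1, 3.2 and 4.5 of \cite{SV}, whose proofs apply to the present
protocol.
\item[(B)] Suppose Reality draws $x_n$, with conditional mean zero, from a finite set
depending on the past. Then every capital process is a nonnegative martingale and is almost
surely bounded. Hence an event which Skeptic can weakly force holds almost surely.
\end{enumerate}

Let $|b|=\sum_{j=1}^d b_j$ and
\[
\Delta=\{b\in[0,1]^d:|b|\le1\},\qquad \Sigma=\{u\in[0,1]^d:|u|=1\}.
\]
We denote the interior of $\Delta$ by $\Delta^\circ$, the unit vectors by $e_j$ and their
sum by $\one$. In the coordinates $b=\epsilon u$, with $\epsilon=|b|$ and $u\in\Sigma$, we have
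$db=\epsilon^{d-1}d\epsilon\,du_1\cdots du_{d-1}$. With $X_{ij}=1+x_{ij}\ge0$ and
$b_0=1-|b|$, the capital of the constant-proportion strategy $M_n=\cK_{n-1}b$, started from
one, is
\begin{equation}\label{eq:W}
W_n(b)=\prod_{i=1}^n(1+b\cdot x_i)=\prod_{i=1}^n\Big(b_0+\sum_{j=1}^d b_jX_{ij}\Big).
\end{equation}
Thus $W_n^*=\max_\Delta W_n\ge W_n(0)=1$. We put $\ell_n=\ln W_n^*$.

A \emph{prior density} is a nonnegative function $\pi$ on $\Delta$ with finite positive
integral. Its \emph{Bayesian strategy} $M_n=\int_\Delta b\,W_{n-1}(b)\pi(b)\,db$ has the
capital process
\[
\cK_n^\pi=\int_\Delta W_n(b)\pi(b)\,db .
\]
For $\alpha,\beta>0$ let $\pi_{\alpha,\beta}$ be the probability density of $b=\epsilon u$
when $\epsilon$ has density proportional to $\epsilon^{\alpha-1}(1-\epsilon)^{\beta-1}$ and
$u$ is independent of $\epsilon$ with the Dirichlet$(\beta,\dots,\beta)$ law $\nu_\beta$.
We abbreviate its capital to $\cK_n^{\alpha,\beta}$. A smaller $\alpha$ means a higher
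concentration around the origin. In particular
\begin{equation}\label{eq:power}
\pi_{\alpha,1/2}(b)\ \propto\ |b|^{\alpha-d/2}\,(b_0b_1\cdots b_d)^{-1/2},
\end{equation}
and $\alpha=d/2$ gives the Dirichlet prior of \cite{CO}.

\section{Preliminary results}
\label{sec:prelim}

Fix $n\ge1$ and a maximizer $\hb=\he\hu$ of $W_n$, with $\hu$ arbitrary if $\hb=0$.
The dependence on $n$ is suppressed in the following notation:
\[
y_i=\hb\cdot x_i,\qquad z_i=\frac{y_i}{1+y_i},\qquad
q_i=\frac{\hb\cdot X_i}{1+y_i}\qquad(1\le i\le n).
\]
Here $1+y_i>0$, $0\le q_i\le1$ and $z_i\le q_i$. Regard \eqref{eq:W} as a homogeneous
polynomial of degree $n$ in $(b_0,\dots,b_d)$. At the maximizer, the derivatives of
$\ln W_n$ in the positive coordinates coincide, and by Euler's identity they equal $n$.
Hence
\begin{equation}\label{eq:KT}
\sum_{i=1}^n\frac{\hb_jX_{ij}}{1+y_i}=n\hb_j\quad(1\le j\le d),
\qquad \sum_{i=1}^n q_i=n\he .
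\end{equation}
The function $\phi(z)=-\ln(1-z)-z=\int_0^z s(1-s)^{-1}ds$ satisfies
\begin{equation}\label{eq:phi}
z^2\le2\max(1,1-z)\,\phi(z)\quad(z<1),\qquad \phi(z)\le z^2\quad(z\le1/2).
\end{equation}
If $\he<1$, the derivative in $b_0$ gives $\sum_i(1+y_i)^{-1}=n$. Since
$1-z_i=(1+y_i)^{-1}$, in this case
\begin{equation}\label{eq:z}
\sum_i z_i=0,\qquad \sum_i\phi(z_i)=\ell_n,\qquad q_i=\he+(1-\he)z_i .
\end{equation}
The last identity shows $1-z_i\le1/(1-\he)$. Also $\sum_i(q_i-\he)^2\le n\he(1-\he)$ by
\eqref{eq:KT}. Therefore
\begin{equation}\label{eq:Q}
\sum_i z_i^2\le\frac{\min(2\ell_n,\,n\he)}{1-\he}\qquad(\he<1).
\end{equation}

The first lemma says that in the direction of cash the peak of $W_n$ can be narrow only
if it is high. Put
\[
L=1+\min(\ell_n,n\he),\qquad \sigma=\max(1-\he,1/L),\qquad t_0=\tfrac12\sqrt{\sigma/L},
\]
and note that $t_0\le\sigma/2\le1/2$.

\begin{lemma}\label{lem:radial}
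$W_n((1-t)\hb)\ge W_n^*/e$ for $0\le t\le t_0$.
\end{lemma}

\begin{proof}
We have to show that $g(t)=-\sum_i\ln(1-tz_i)$ is at most $1$. This function is convex,
$g(0)=0$ and $g(1)=\ell_n$, so $g(t)\le t\ell_n$. For $t\le1/2$ we also have
$g(t)\le-\sum_i\ln(1-tq_i)\le2tn\he$. Thus $g(t)\le2tL$. This settles the case
$1-\he\le1/L$, in which $t_0=1/(2L)$. Otherwise $\sigma=1-\he>0$, and
\eqref{eq:phi}--\eqref{eq:Q} give
\[
g(t)=\sum_i\phi(tz_i)\le t^2\sum_iz_i^2\le\frac{2t_0^2L}{\sigma}=\frac12 .\qedhere
\]
\end{proof}

The second lemma concerns the mixture over compositions,
$G_n(\epsilon)=\int W_n(\epsilon u)\,\nu_\beta(du)$. We expand it into monomials as in
\cite{CO}, but we average over the monomials instead of taking the worst one.
For $m\in[0,\infty)^d$ let
\[
h(m)=(1+|m|)^{1/2-d\beta}\prod_{j=1}^d(1+m_j)^{\beta-1/2}
=(1+|m|)^{-k}\prod_{j=1}^d\Big(\frac{1+m_j}{1+|m|}\Big)^{\beta-1/2}.
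\]

\begin{lemma}\label{lem:direction}
Let $1/4\le\beta\le1/2$. Then $G_n(\epsilon)\ge c\,h(n\hb)\,W_n(\epsilon\hu)$ for
$0\le\epsilon\le\he$. Moreover $G_n(\epsilon)/(1-\epsilon)^n$ is increasing on $[0,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:W},
$W_n(\epsilon u)=\sum_m a_m(1-\epsilon)^{n-|m|}\epsilon^{|m|}u^m$, where $m$ runs over
multi-indices with $|m|\le n$ and $a_m\ge0$. The second assertion follows.
For fixed $a>0$, Stirling's formula shows that $\Gamma(l+a)$ is within constant factors of
$l^le^{-l}(1+l)^{a-1/2}$ for all integers $l\ge0$, where $0^0=1$. Hence
\[
\int u^m\,\nu_\beta(du)
=\frac{\Gamma(d\beta)}{\Gamma(\beta)^d}\,\frac{\prod_j\Gamma(m_j+\beta)}{\Gamma(|m|+d\beta)}
\ge c\,h(m)\frac{\prod_jm_j^{m_j}}{|m|^{|m|}}\ge c\,h(m)\,\hu^m .
\]
It follows that $G_n(\epsilon)\ge c\,W_n(\epsilon\hu)E[h(Z)]$, where $Z$ takes the value
$m$ with probability proportional to $a_m(1-\epsilon)^{n-|m|}\epsilon^{|m|}\hu^m$.
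This $Z$ is distributed as a sum of $n$ independent vectors, of which the $i$-th equals
$e_j$ with probability
\[
\frac{\epsilon\hu_jX_{ij}}{1-\epsilon+\epsilon\hu\cdot X_i}
\]
and equals $0$ with the remaining probability. The displayed probability increases in
$\epsilon$, so $E[Z_j]\le n\hb_j$ by \eqref{eq:KT}. All exponents in the first expression for
$h$ are nonpositive, because $d\ge2$. So $h$ is log-convex, hence convex, and it decreases in
each coordinate. Jensen's inequality gives $E[h(Z)]\ge h(n\hb)$.
\end{proof}

\section{Rate of growth of the best strategy implied by a Bayesian strategy}
\label{sec:rate}

We first combine the two lemmas into an inequality valid on all paths. We then show that
it gives the exact rate for each of the priors \eqref{eq:power}.

\subsection{A lower bound for the capital process}

\begin{theorem}\label{thm:pathwise}
Let $\alpha>0$ and $1/4\le\beta\le1/2$. For every path and every $n\ge1$,
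\begin{equation}\label{eq:pathwise}
\cK_n^{\alpha,\beta}\ \ge\ c\,
\frac{(1+n\he)^{\alpha-k}}{n^{\alpha}\sqrt L}\;\omega^{\beta-1/2}\;W_n^*,
\qquad\text{where}\quad
\omega=\sigma\prod_{j=1}^d\frac{1+n\hb_j}{1+n\he}\le1 .
\end{equation}
In particular the prior $\pi_{k,1/2}$ has the regret bound \eqref{eq:regret}.
\end{theorem}

\begin{proof}
Suppose $n\he>1/4$. On the interval $[(1-t_0)\he,\he]$ we have $\epsilon\ge\he/2$ and
$1-\epsilon\le2\sigma$. Its prior probability is therefore at least
\[
c\,t_0\,\he^{\,\alpha}\sigma^{\beta-1}
=\frac c2\,\he^{\,\alpha}\sigma^{\beta-1/2}L^{-1/2}.
\]
On this interval $G_n(\epsilon)\ge c\,h(n\hb)W_n^*$ by Lemmas \ref{lem:radial} and
\ref{lem:direction}. Since $\he\ge(1+n\he)/(5n)$, we obtain \eqref{eq:pathwise}.

Suppose $n\he\le1/4$. Then $1+n\he$, $L$, $\omega$ and $h(n\hb)$ lie between positive
constants. For $1/(4n)\le\epsilon\le1/(2n)$, Lemma \ref{lem:direction} gives
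\[
G_n(\epsilon)\ge(1-\epsilon)^nG_n(\he)\ge\tfrac12G_n(\he)\ge c\,W_n^* ,
\]
and this interval has prior probability at least $c\,n^{-\alpha}$.
\end{proof}

\subsection{Power priors}

Define
\[
\rho_\alpha(n)=
\begin{cases}
n^{k}\sqrt{\ln n}=\rho(n), & 0<\alpha\le k,\\
n^{\alpha}(\ln n)^{d/2-\alpha}, & k<\alpha<d/2,\\
n^{\alpha}, & \alpha\ge d/2 .
\end{cases}
\]

\begin{proposition}\label{prop:power}
The Bayesian strategy with the prior $\pi_{\alpha,1/2}$ weakly forces
$W_n^*=O(\rho_\alpha(n))$. It does not weakly force $W_n^*=o(\rho_\alpha(n))$.
\end{proposition}

Thus concentrating the prior around the origin improves the rate until $\alpha$ reaches $k$,
and beyond that point it has no effect.

\begin{proof}
Consider a path with bounded capital. By Theorem \ref{thm:pathwise},
$W_n^*=O(n^\alpha(1+n\he)^{k-\alpha}\sqrt L)$. As $L\le1+n$, this implies $\ell_n=O(\ln n)$.
For $0\le s\le1/2$ we have $\sqrt L\le(1+n\he)^s(1+\ell_n)^{1/2-s}$. The first assertion
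follows by taking $s=0$, $s=\alpha-k$ and $s=1/2$ in the three cases.

For $\alpha\le k$ the second assertion follows from (B) and Theorem \ref{thm:sharp} below,
whose proof uses only the first assertion. For $\alpha>k$ we construct a path block by block.
A block consists of moves $-\one$, which decrease the capital, followed by nonnegative moves,
which increase it. So it is enough to extend any finite path by one block, ending at a time $n$
with $\cK_n^{\alpha,1/2}\le C$ and $W_n^*\ge c\rho_\alpha(n)$.

After the given finite path, the capital of the proportion $b$ is at most $e^{a|b|}$ for some
integer $a\ge0$. Begin the block with $a+1$ moves $-\one$. The resulting capital $Y(b)$ is a
polynomial with $Y(0)=1$ and $Y(b)\le1-|b|$, so it cancels the factor $b_0^{-1/2}$ in
\eqref{eq:power}. Then play $-\one$ another $N$ times, where $N$ is large.

If $\alpha\ge d/2$, end the block with the single move $N^{1+\alpha}\one$. Then
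\[
\cK_n^{\alpha,1/2}\le C\int_0^\infty e^{-N\epsilon}(1+N^{1+\alpha}\epsilon)\,
\epsilon^{\alpha-1}d\epsilon\le C .
\]
At $|b|=1/N$ we have $W_n(b)\sim N^\alpha/e\sim n^\alpha/e$ as $N\to\infty$.

If $k<\alpha<d/2$, let $\gamma=d(\ln2-1/2)>0$, take a large integer $l$, and put
$N=\lceil l\,(l^{-d/2}e^{\gamma l})^{1/\alpha}\rceil$. End the block with $l$ moves
$(2N/l)e_j$ for each $j$. The substitution $b=ls/N$ yields
\[
\cK_n^{\alpha,1/2}\le C\Big(\frac lN\Big)^{\alpha}\int_{(0,\infty)^d}
\exp\Big(l\sum_j\big(\ln(1+2s_j)-s_j\big)\Big)
\frac{|s|^{\alpha-d/2}}{\sqrt{s_1\cdots s_d}}\,ds .
\]
The integral is finite for $l=1$. The sum in the exponent is strictly concave and has the
nondegenerate maximum $\gamma$ at $s=\one/2$. By Laplace's method the integral is at most
$Cl^{-d/2}e^{\gamma l}$, so $\cK_n^{\alpha,1/2}\le C$. As $l\to\infty$ we have $l^2/N\to0$,
and hence
\[
W_n\Big(\frac{l}{2N}\one\Big)\sim e^{\gamma l}\sim N^\alpha l^{\,d/2-\alpha},
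\qquad N\sim n,\qquad l\sim\frac\alpha\gamma\ln n .\qedhere
\]
\end{proof}

\section{The upper class and the optimal prior density}
\label{sec:main}

\subsection{Statement of the main theorem}

We say that a positive sequence $\psi$ \emph{belongs to the upper class} if Skeptic can force
$W_n^*\le\psi(n)$ a.a. The \emph{upper expectation} $\overline E[Z]$ of a nonnegative
function $Z$ of the path is the infimum of $\cK_0$ over the capital processes satisfying
$\liminf_n\cK_n\ge Z$ on all paths. The \emph{upper probability} $\overline P$ of an event is
the upper expectation of its indicator. Define
\begin{equation}\label{eq:pistar}
\pi_*(\epsilon u)=\frac{(d-1)\Gamma(d/2)}{\Gamma(1/2)^d}\;
\frac{1}{\epsilon\sqrt{u_1\cdots u_d}} .
\end{equation}
This is the probability density on $\Delta$ under which $\epsilon$ has density
$(d-1)\epsilon^{d-2}$ and $u$ independently has the law $\nu_{1/2}$.
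Recall $\rho$, $R$ and $C_d$ from \eqref{eq:constants}.

\begin{theorem}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] A positive sequence $\psi$ belongs to the upper class if and only if
$\psi(n)/\rho(n)\to\infty$.
\item[(ii)] $\overline E[R]=C_d$, and $\overline P(R\ge r)=\min(1,C_d/r)$ for every $r>0$.
\item[(iii)] For a prior density $g$, Skeptic can force $R\le\liminf_n\cK_n^g$ if and only if
$g\ge C_d\,\pi_*$ almost everywhere.
\end{enumerate}
\end{theorem}

The theorem follows from a validity statement (Theorem \ref{thm:valid}) and a sharpness
statement (Theorem \ref{thm:sharp}). Both rest on Laplace's method, for which we prepare some
notation. The Hessian of $-\ln W_n$ at $b\in\Delta^\circ$ is
\[
H_n(b)=\sum_{i=1}^n\frac{x_ix_i^\top}{(1+b\cdot x_i)^2}.
\]
Let $\cU$ be the countable family of open balls with rational center and radius whose closures
lie in $\Delta^\circ$. For $\theta>1$, call $U\in\cU$ \emph{$\theta$-small} if
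\[
1+b\cdot x\le\theta\,(1+b'\cdot x)\qquad
\text{for all } b,b'\in\overline U \text{ and } x\in[-1,\infty)^d .
\]
By \eqref{eq:W}, this holds as soon as $b_j\le\theta b_j'$ for $j=0,\dots,d$. So all
sufficiently small balls containing a given point of $\Delta^\circ$ are $\theta$-small.
On such a ball $H_n(b)\preceq\theta^2H_n(b')$.

Let $V$ be the $d\times(d-1)$ matrix with columns $e_j-e_d$, and let
$D(u)=V^\top\mathrm{diag}(1/u_1,\dots,1/u_d)V$. Direct computation gives
\begin{equation}\label{eq:linear}
|\det(b\ \ V)|=|b|,\qquad \det D(u)=\frac1{u_1\cdots u_d},\qquad
D(u)^{-1}=(u_j\delta_{jl}-u_ju_l)_{j,l<d}.
\end{equation}
Finally let $\kappa=\int_{\mathbb{R}^d}e^{-\|v\|^2/2}dv=2^{d/2}\Gamma(1/2)^d$. Then
\begin{equation}\label{eq:identity}
\kappa\,C_d\,\pi_*(\epsilon u)=\frac{\sqrt{d-1}}{\epsilon\sqrt{u_1\cdots u_d}} .
\end{equation}

\subsection{Validity via Bayesian strategies}

Write $\cK_n^U=\int_UW_n(b)\,db$ for $U\in\cU$.

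\begin{theorem}\label{thm:valid}
On every path on which $\cK_n^{1/4,1/4}$, $\cK_n^{\pi_*}$ and all the $\cK_n^U$ converge to
finite limits,
\begin{equation}\label{eq:valid}
R\le C_d\lim_n\cK_n^{\pi_*}<\infty .
\end{equation}
Hence, by {\rm(A)}, Skeptic can force \eqref{eq:valid}.
\end{theorem}

If the $x_n$ are random with nonpositive conditional means, these processes are nonnegative
supermartingales. Then \eqref{eq:valid} holds almost surely, and $E[R]\le C_d$ by Fatou's lemma.

Two ideas in the proof have precedents. Xie and Barron \cite{XB} use a more singular
Dirichlet prior to handle the boundary of the simplex. Step 3 uses the principle that a
bettor who avoids ruin must eventually risk very little, which is studied in \cite{WAR}.

\begin{proof}
\emph{Step 1: the maximizer stays away from the boundary.}
Theorem \ref{thm:pathwise} with $\alpha=\beta=1/4$ gives
\begin{equation}\label{eq:boundary}
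W_n^*=O\Big(n^k\sqrt{1+\ell_n}\;(\he+1/n)^{k-1/4}\,\omega^{1/4}\Big).
\end{equation}
Since $k>1/4$, it follows that $\ell_n=O(\ln n)$ and $R<\infty$. We may assume $R>0$.
From now on $n$ runs through a subsequence along which $W_n^*/\rho(n)\to R$ and $\hb$
converges to some $b^\circ=\epsilon^\circ u^\circ$. Along it $\ell_n\sim k\ln n$, and by
\eqref{eq:boundary} both $\he+1/n$ and $\omega$ are bounded away from zero.
Thus $\epsilon^\circ>0$. Consequently $L\to\infty$ and
$\omega\to(1-\epsilon^\circ)\prod_ju_j^\circ$. This limit is positive, so
$b^\circ\in\Delta^\circ$. We discard the finitely many $n$ with $\hb\notin\Delta^\circ$.

\emph{Step 2: the determinant of the Hessian.}
Let $\tilde H=H_n(\hb)+\sqrt{\ell_n}\,I$ and
\[
Q=\hb^\top H_n(\hb)\,\hb=\sum_iz_i^2,\qquad
T=\mathrm{tr}\big(D(\hu)^{-1}V^\top H_n(\hb)V\big)
=\sum_i\frac{\sum_j\hu_jX_{ij}^2-(\hu\cdot X_i)^2}{(1+y_i)^2}.
\]
The last equality follows from \eqref{eq:linear}. Fischer's inequality in the basis
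$(\hb\ \ V)$ gives $\he^2\det\tilde H\le(\hb^\top\tilde H\hb)\det(V^\top\tilde HV)$.
Applying the arithmetic--geometric mean inequality to the eigenvalues of
$D(\hu)^{-1}V^\top\tilde HV$, we get
\begin{equation}\label{eq:det}
\det\tilde H\le\frac{Q+O(\sqrt{\ell_n})}{\he^2\,\hu_1\cdots\hu_d}
\Big(\frac{T+O(\sqrt{\ell_n})}{d-1}\Big)^{d-1}.
\end{equation}
Since $\hu_jX_{ij}\le\hu\cdot X_i$,
\begin{equation}\label{eq:T}
T\le\sum_i\frac{q_i}{\he}\,w_i,\qquad w_i=\frac{\sum_jX_{ij}-\hu\cdot X_i}{1+y_i}.
\end{equation}
Here $0\le w_i\le\sum_j1/\hb_j$, and $\sum_iw_i=(d-1)n$ by \eqref{eq:KT}. Hence $T=O(n)$.
Also $Q=O(\ln n)$ by \eqref{eq:Q}. So $\det\tilde H=O(\rho(n)^2)$.

\emph{Step 3: the late returns of the best proportion are small.}
Let $\theta>1$, and let $U\in\cU$ be a $\theta$-small ball containing $b^\circ$.
For large $n$ we have $\hb\in U$. The gradient of $\ln W_n$ vanishes at $\hb$, and
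$H_n(b)\preceq\theta^2\tilde H$ on $U$. Therefore
\begin{equation}\label{eq:laplace}
\cK_n^U\ge W_n^*\int_U\exp\Big(-\frac{\theta^2}{2}(b-\hb)^\top\tilde H(b-\hb)\Big)db
=(1-o(1))\,\frac{\kappa\,W_n^*}{\theta^d\sqrt{\det\tilde H}} ,
\end{equation}
because $\hb\to b^\circ$ and the least eigenvalue of $\tilde H$ tends to infinity.
By Step 2 the right-hand side is bounded away from zero. The whole sequence $\cK_i^U$
converges, so its limit is positive and $\cK_i^U/\cK_{i-1}^U\to1$ as $i\to\infty$.
This ratio is a weighted average of $1+b\cdot x_i$ over $b\in U$. Since $U$ is
$\theta$-small, there is an $i_0$, not depending on $n$, such that
\[
\theta^{-2}\le1+b\cdot x_i\le\theta^2\qquad\text{for all } b\in U \text{ and } i>i_0 .
\]
In particular $\theta^{-2}\le1-z_i\le\theta^2$ for $i_0<i\le n$. The terms with $i\le i_0$
contribute $O(1)$ to $Q$ and to \eqref{eq:T}. Hence \eqref{eq:phi} and \eqref{eq:z} give
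\[
Q\le2\theta^2\ell_n+O(1),\qquad
T\le\Big(1+\frac{1-\theta^{-2}}{\he}\Big)(d-1)n+O(1).
\]

\emph{Step 4: conclusion.}
The matrix $\tilde H$ does not depend on $\theta$, and $2\ell_n\sim(d-1)\ln n$. We insert the
last bounds in \eqref{eq:det} and let $\theta\downarrow1$. By \eqref{eq:identity} this gives
\[
\limsup_n\frac{\sqrt{\det\tilde H}}{\rho(n)}\le\kappa\,C_d\,\pi_*(b^\circ).
\]
Going back to \eqref{eq:laplace}, we find
\[
\lim_n\cK_n^{\pi_*}\ge\Big(\inf_U\pi_*\Big)\lim_n\cK_n^U
\ge\frac{\inf_U\pi_*}{\theta^d\,\pi_*(b^\circ)}\cdot\frac{R}{C_d}.
\]
Now let $U$ shrink to $b^\circ$ and let $\theta\downarrow1$.
\end{proof}

\begin{remark}
The prior $\pi_*$ alone does not weakly force $R<\infty$. The first block construction in the
proof of Proposition \ref{prop:power} applies to it with $\alpha=d-1$. So auxiliary strategies
are necessary, but an arbitrarily small initial capital suffices for them.
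\end{remark}

\subsection{Sharpness via a randomized strategy of Reality}

Let $\pi$ be a probability density on $\Delta$ which is continuous on $\Delta^\circ$.
Reality runs a horse race among the $d$ risky assets, with odds taken from the Bayesian
strategy for $\pi$. In round $n$ she computes
\[
\bar b_n=\frac1{\cK_{n-1}^\pi}\int_\Delta b\,W_{n-1}(b)\pi(b)\,db,\qquad
p_n=\frac{\bar b_n}{|\bar b_n|}\in\Sigma .
\]
All coordinates of $p_n$ are positive. She draws $J_n=j$ with probability $p_{nj}$ and
announces
\begin{equation}\label{eq:market}
x_n=\frac{e_{J_n}}{p_{nJ_n}}-\one .
\end{equation}
We call this the \emph{$\pi$-market}. We write $P$ for its law and $\cF_n$ for the
$\sigma$-field generated by $J_1,\dots,J_n$. The conditional mean of $x_n$ is zero, so (B)
applies. Moreover $\bar b_n\cdot x_n=0$ whichever asset wins, and therefore
\begin{equation}\label{eq:constant}
\cK_n^\pi=1\qquad\text{for all } n.
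\end{equation}
Setting odds so as to neutralize a given strategy is the idea of defensive forecasting
\cite{VTS}. Moves orthogonal to the current estimate are used for linear regression in
\cite{CQRZ}.

For $u\in\Sigma$ put $S_n(u)=\sum_{i\le n}u\cdot x_i$ and
$A_n^2(u)=\sum_{i\le n}(u\cdot x_i)^2$.

\begin{lemma}\label{lem:market}
In the $\pi$-market there is a random point $B=\epsilon u$ of $\Delta^\circ$, which is a
function of the path and has the density $\pi$, such that almost surely
\begin{equation}\label{eq:limits}
p_n\to u,\qquad \frac1n\sum_{i=1}^ne_{J_i}\to u,\qquad
\frac{S_n(u)}{A_n^2(u)}\to\epsilon,\qquad \epsilon^2A_n^2(u)\sim(d-1)\ln n .
\end{equation}
For each prior density $g$ vanishing wherever $\pi$ does, $\cK_n^g\to g(B)/\pi(B)$ almost surely.
\end{lemma}

The last relation in \eqref{eq:limits} resembles the logarithmic cost of adaptive stochastic
approximation found by Lai and Robbins \cite{LR}. Our proof combines Doob's approach to
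posterior consistency \cite{Doob} with a volume argument in the manner of Rissanen \cite{Ris}.

\begin{proof}
For $b\in\Delta^\circ$ let $P_b$ be the law under which $J_n=j$ has conditional probability
$(1-|b|)p_{nj}+b_j$, where $p_n$ is the same function of the past as before. By
\eqref{eq:market}, its density with respect to $P$ on $\cF_n$ is $W_n(b)$. So
\eqref{eq:constant} says that $P=\int P_b\,\pi(b)\,db$. We may therefore generate the market by
drawing $B=\epsilon u$ from $\pi$ and then the path from $P_B$. The conditional density of $B$
given $\cF_n$ is $W_n\pi$. The statements below hold almost surely under this joint law.

\emph{Step 1: the composition.}
We have $\bar b_n=E[B\mid\cF_{n-1}]\to E[B\mid\cF_\infty]$, and this limit has positive
coordinates. So $p_n$ converges to some $p_\infty$. Apply the SLLN for bounded martingale
differences to $n^{-1}\sum_{i\le n}e_{J_i}$. Under $P$ it gives the limit $p_\infty$, and
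conditionally on $B$ it gives the limit $(1-\epsilon)p_\infty+\epsilon u$. Since $\epsilon>0$,
we conclude that $p_\infty=u$.

\emph{Step 2: growth of $W_n(B)$.}
Consider the set, determined by $\cF_n$,
\[
\Lambda_n=\Big\{b\in\Delta:\Big\|\,b-\frac1n\sum_{i=1}^n\big(e_{J_i}-(1-|b|)p_i\big)\Big\|_\infty
\le\frac{\ln n}{\sqrt n}\Big\}.
\]
By the Azuma--Hoeffding inequality under each $P_b$, the probability of $B\notin\Lambda_n$ is
at most $2d\exp(-(\ln n)^2/2)$. Once $|b|$ is fixed, each of $b_1,\dots,b_{d-1}$ is confined to
an interval of length $2n^{-1/2}\ln n$. So the volume of $\Lambda_n$ is at most
$n^{-k}(2\ln n)^{d-1}$. Since $W_n\pi$ is the conditional density of $B$,
\[
\Pr\Big(B\in\Lambda_n,\ W_n(B)\pi(B)\le\frac{n^k}{(\ln n)^{d+1}}\Big)
\le\frac{2^{d-1}}{(\ln n)^2}.
\]
Both bounds are summable over $n=2^l$. By the Borel--Cantelli lemma,
$\ln W_n(B)\ge(k-o(1))\ln n$ along these $n$. The first assertion of
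Proposition \ref{prop:power} with $\alpha=k$, together with (B), gives the matching upper bound.
Thus
\begin{equation}\label{eq:dyadic}
\ln W_n(B)\sim k\ln n\qquad(n=2^l,\ l\to\infty).
\end{equation}

\emph{Step 3: the proportion at risk.}
Let $\xi_i=u\cdot x_i$. Its possible values are $\xi_i(j)=u_j/p_{ij}-1$, and
$\delta_i=\max_j|\xi_i(j)|\to0$ by Step 1. Put $v_i=\sum_jp_{ij}\xi_i(j)^2$.
Given $B$ and $\cF_{i-1}$, the event $J_i=j$ has probability $p_{ij}(1+\epsilon\xi_i(j))$.
As $\sum_jp_{ij}\xi_i(j)=0$, the conditional expectations of $\xi_i$, $\xi_i^2$ and $\xi_i^4$
are respectively
\[
\epsilon v_i,\qquad (1+O(\delta_i))v_i,\qquad O(\delta_i^2v_i).
\]
A square integrable martingale converges on the event that its predictable quadratic variation
is bounded, and otherwise it is of smaller order than that variation
\cite[Sections 12.13--12.14]{Williams}. We apply this, conditionally on $B$, to the compensated
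sums of $\xi_i$ and of $\xi_i^2$. On the event $\sum_iv_i<\infty$ the sum $S_n(u)$ would converge,
and $W_n(B)\le\exp(\epsilon S_n(u))$ would contradict \eqref{eq:dyadic}.
Hence $\sum_iv_i=\infty$ and
\[
S_n(u)\sim\epsilon\sum_{i\le n}v_i,\qquad A_n^2(u)\sim\sum_{i\le n}v_i .
\]
Since $\xi_i\to0$, it follows that
\[
\ln W_n(B)=\epsilon S_n(u)-\frac{1+o(1)}{2}\epsilon^2A_n^2(u)\sim\frac12\epsilon^2A_n^2(u).
\]
Now \eqref{eq:dyadic} gives $\epsilon^2A_n^2(u)\sim(d-1)\ln n$ along $n=2^l$. This extends to
all $n$ because $A_n^2(u)$ is increasing, and \eqref{eq:limits} is proved.

By \eqref{eq:limits}, first $u$ and then $\epsilon$ can be recovered from the path.
Finally $\cK_n^g=E[g(B)/\pi(B)\mid\cF_n]$, which converges to $g(B)/\pi(B)$ by L\'evy's
upward theorem.
\end{proof}

\begin{theorem}\label{thm:sharp}
In the $\pi$-market, almost surely, every neighborhood $U\subset\Delta$ of $B$ satisfies
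\begin{equation}\label{eq:sharp}
\liminf_n\frac{\sup_UW_n}{\rho(n)}\ge C_d\,\frac{\pi_*(B)}{\pi(B)} .
\end{equation}
If $\pi>0$ on $\Delta^\circ$, then $W_n^*/\rho(n)\to C_d\,\pi_*(B)/\pi(B)$ almost surely.
In particular, in the $\pi_*$-market,
\[
W_n^*\sim C_d\;n^{(d-1)/2}\sqrt{\ln n}\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
We evaluate $H=H_n(B)$ in the basis $(B\ \ V)$. Recall that $B\cdot x_i=\epsilon\xi_i\to0$.
The vectors $V^\top x_i=V^\top e_{J_i}/p_{iJ_i}$ are bounded along the path.
So \eqref{eq:limits} gives
\[
B^\top HB\sim(d-1)\ln n,\qquad \frac1nV^\top HV\to D(u),\qquad
\|V^\top HB\|=O\Big(\sum_{i\le n}|\xi_i|\Big).
\]
For $0<\eta<1$, the Cauchy--Schwarz inequality and \eqref{eq:limits} show that
\[
\sum_{i\le n}|\xi_i|\le\sqrt{\eta n}\,A_n(u)
+\sqrt{n\big(A_n^2(u)-A_{\lfloor\eta n\rfloor}^2(u)\big)}
=(\sqrt\eta+o(1))\sqrt n\,A_n(u).
\]
As $\eta$ is arbitrary, $\|V^\top HB\|=o(\sqrt{n\ln n})$. The Schur complement of $V^\top HV$
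is therefore asymptotic to $(d-1)\ln n$. By \eqref{eq:linear} and \eqref{eq:identity},
\begin{equation}\label{eq:detB}
\sqrt{\det H}\sim\kappa\,C_d\,\pi_*(B)\,\rho(n).
\end{equation}

Let $U\in\cU$ be a $\theta$-small ball containing $B$, and let $b'$ maximize $W_n$ on
$\overline U$. For $b\in U$ the derivative of $\ln W_n$ at $b'$ in the direction $b-b'$ is
nonpositive, and $H_n\succeq\theta^{-2}H$ on $\overline U$. Hence
\[
W_n(b)\le W_n(b')\exp\Big(-\frac{(b-b')^\top H(b-b')}{2\theta^2}\Big),
\qquad
\int_UW_n\pi\,db\le\frac{\kappa\,\theta^d\,\sup_U\pi}{\sqrt{\det H}}\,\sup_UW_n .
\]
By Lemma \ref{lem:market} with $g=\pi1_U$, the integral tends to $1$. Almost surely this holds
for all $U\in\cU$ containing $B$ at once, since $\cU$ is countable. We insert \eqref{eq:detB},
let $U$ shrink to $B$ and let $\theta\downarrow1$. This proves \eqref{eq:sharp}.

If $\pi>0$, then $\cK_n^{\pi_*}\to\pi_*(B)/\pi(B)$ by Lemma \ref{lem:market}, and
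Theorem \ref{thm:valid} with (B) supplies the matching upper bound.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Skeptic can force $R<\infty$, so the condition is sufficient. Conversely, suppose that
$\liminf_n\psi(n)/\rho(n)<r<\infty$, and let $\pi$ be uniform. Since $\pi_*$ is continuous and
unbounded on $\Delta^\circ$, Theorem \ref{thm:sharp} shows that $\lim_nW_n^*/\rho(n)>r$ with
positive probability. On that event $W_n^*>\psi(n)$ infinitely often. By (B), $\psi$ does not
belong to the upper class.

(ii) Let $\cK'$ be a capital process with $\cK_0'=1$ which forces \eqref{eq:valid}.
For every $\eta>0$ we have $\liminf_n(C_d\cK_n^{\pi_*}+\eta\cK_n')\ge R$ on all paths.
Hence $\overline E[R]\le C_d$ and $\overline P(R\ge r)\le\min(1,C_d/r)$.

By Fatou's lemma, an upper expectation is at least the corresponding expectation in any
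$\pi$-market. In the $\pi_*$-market $R=C_d$ almost surely. This gives $\overline E[R]=C_d$ and
settles the case $r\le C_d$. For $r>C_d$ put $\lambda=C_d/r$ and
$\pi=\lambda\pi_*+(1-\lambda)f$, where $f$ is a continuous probability density vanishing outside
a ball $U\in\cU$. In this market $R=r$ almost surely on the event $B\notin U$. That event has
probability $\lambda(1-\int_U\pi_*\,db)$, which tends to $\lambda$ as $U$ shrinks.

(iii) Sufficiency follows from Theorem \ref{thm:valid}. In the $\pi_*$-market, $R=C_d$ and
$\cK_n^g\to g(B)/\pi_*(B)$ almost surely, and $B$ has a positive density.
So necessity follows from (B).
\end{proof}

\section{Some other properties of the game with several assets}
\label{sec:other}

For each fixed $u\in\Sigma$, Skeptic can force the self-normalized SLLN
\[
A_\infty(u)=\infty\ \ \Rightarrow\ \ \limsup_n\frac{S_n(u)}{A_n^2(u)}\le0
\]
by Proposition 3.1 of \cite{SMT}. Lemma \ref{lem:market} shows that he cannot force it for all
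$u$ simultaneously. The exact threshold is the counterpart of the condition of Lai and Wei
\cite{LW} for least squares.

\begin{proposition}\label{prop:slln}
Skeptic can force the event that, for all $u\in\Sigma$,
\[
\frac{A_n^2(u)}{\ln n}\to\infty\ \ \Rightarrow\ \ \limsup_n\frac{S_n(u)}{A_n^2(u)}\le0 .
\]
For no finite $a$ can the hypothesis be weakened to $\liminf_nA_n^2(u)/\ln n\ge a$.
\end{proposition}

\begin{proof}
Skeptic can force $\ell_n=O(\ln n)$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, we have
$\epsilon S_n(u)-\epsilon^2A_n^2(u)\le\ell_n$ for all $u$ and $0<\epsilon\le1/2$.
Under the hypothesis this yields $\limsup_nS_n(u)/A_n^2(u)\le\epsilon$ for every such $\epsilon$.

In the $\pi_*$-market, the point $B=\epsilon u$ satisfies $(d-1)/\epsilon^2\ge a$ with positive
probability. The second assertion follows from \eqref{eq:limits} and (B).
\end{proof}

The rate $\rho(n)$ does not depend on Reality being allowed large moves.

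\begin{proposition}
For every $\eta>0$ there is a martingale market with returns in $[-\eta,\eta]^d$ in which
$\liminf_nW_n^*/\rho(n)>0$ almost surely.
\end{proposition}

\begin{proof}
Let $\lambda=\min(1,\eta/(2d))$. Take a continuous probability density $\pi$ supported in the
convex set where $|b|\le\lambda/2$ and $b_j\ge|b|/(2d)$ for all $j$. Then $p_{nj}\ge1/(2d)$, so
the moves \eqref{eq:market} satisfy $\|x_n\|_\infty\le2d$. Let Reality generate the $\pi$-market
but announce $\lambda x_n$. In the announced market the proportion $b/\lambda$ has the capital
$W_n(b)$ of the $\pi$-market, and it is admissible for all $b$ near $B$.
Now apply \eqref{eq:sharp}.
\end{proof}

\section{Discussions}
\label{sec:disc}

The exponent in $\rho(n)$ can be read off from the extremal market. Each of the $d-1$
coordinates of the composition accumulates information of order $n$ and costs the Bayesian a
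factor $\sqrt n$. The proportion at risk accumulates information only of order $\ln W_n^*$,
because $W_n(0)=1$. It costs the factor $\sqrt{\ln n}$.

The same computation explains why one asset is special. Balancing the cost over $\Delta$ leads
to the weight $\epsilon^{d-2}d\epsilon$ for the proportion at risk. For $d\ge2$ this weight can
be normalized, which yields one optimal prior and one critical rate. For $d=1$ it is
$d\epsilon/\epsilon$, which just fails to be integrable. One must then choose among its
integrable modifications, and by \cite{SMT} these correspond to the functions of the upper class
in EFKP-LIL.

We have measured time by the number of rounds. It remains open to find the upper class in terms
of intrinsic clocks, one for the common movement of the assets and one for their dispersion.
Such a criterion would have to reduce to EFKP-LIL when the assets move together, and it would
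locate the transition between the two kinds of behavior.

\end{document}
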